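# A quasi-polynomial time approximation scheme for lot-sizing with inventory bounds at any fixed number of levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Önal, van den Heuvel and Liu (2012) give an $\mathcal{O}(n^2)$ algorithm for lot-sizing with lower and upper bounds on the inventory of a single stocking point. With two stocking points in series, the problem is NP-hard. We give a quasi-polynomial time approximation scheme for any fixed, or even polylogarithmic, number of levels. It allows time-varying inventory bounds and production capacities, and arbitrary nonnegative nondecreasing costs of integer quantities. No bound is violated. The scheme applies more generally to single-commodity integer flows with such costs in networks of polylogarithmic treewidth. Furthermore, we show that three levels admit no fully polynomial scheme unless P = NP.

## 1 Introduction and problem description

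The economic lot-sizing problem with inventory bounds (ELSB) asks for a cheapest way to meet the demands of $n$ periods when the stock must stay in a prescribed interval in every period. For one stocking point, Love (1973) solved it in $\mathcal{O}(n^3)$ time. Algorithms with running time $\mathcal{O}(n^2)$ are due to Toczylowski (1995), Wolsey (2006), Hwang and van den Heuvel (2012), and Önal et al. (2012), who repaired the method of Liu (2008). We will show that, for any fixed number of stocking points, a feasible plan within a factor $1+\varepsilon$ of optimal can be found in quasi-polynomial time.

Without bounds, the serial problem with concave costs and demand at the last level is polynomially solvable (Zangwill, 1969). Ahmed et al. (2016) identify polynomial cases with a fixed number of levels and of distinct capacities. Arbitrary inventory bounds make the two-level problem NP-hard, as shown by Phouratsamay et al. (2018), who also give a pseudo-polynomial algorithm. Van Hoesel and Wagelmans (2001) give a fully polynomial time approximation scheme (FPTAS) for capacitated lot-sizing at a single level. We are not aware of an earlier approximation scheme that respects arbitrary bounds and capacities, even for two levels.

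To state the problem, number the levels $\ell=1,\dots,L$. Let $y_{\ell,i}$ be the quantity that level $\ell$ receives in period $i$, which comes from level $\ell-1$, or from outside if $\ell=1$. Let $I_{\ell,i}$ be the inventory at the end of the period and $d_{\ell,i}$ the external demand. The $L$-level ELSB is

$$
\begin{aligned}
\min\quad & \sum_{\ell=1}^{L}\sum_{i=1}^{n}\bigl(f_{\ell,i}(y_{\ell,i})+g_{\ell,i}(I_{\ell,i})\bigr)\\
\text{s.t.}\quad & I_{\ell,i}=I_{\ell,i-1}+y_{\ell,i}-y_{\ell+1,i}-d_{\ell,i} && \text{for all } \ell,i,\\
& \underline I_{\ell,i}\le I_{\ell,i}\le \overline I_{\ell,i} && \text{for all } \ell,i,\\
& y_{\ell,i}\in\{0,1,\dots,C_{\ell,i}\} && \text{for all } \ell,i,
\end{aligned}
$$

where $I_{\ell,0}=y_{L+1,i}=0$. Demands, bounds and capacities are nonnegative integers written in binary. Throughout, cost functions are nondecreasing, take nonnegative integer values, and can be evaluated in polynomial time. For concave costs, such as setup plus linear costs, integrality of $y$ is no restriction, because the feasible region has integer extreme points.

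We write $N$ for the size of an instance. It is taken to be at least the number of variables and at least the number of bits of any demand, bound, capacity or cost value.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ and every feasible instance of the $L$-level ELSB with nonnegative nondecreasing costs, a feasible plan of cost at most $1+\varepsilon$ times the optimum can be found deterministically in time*
$$
(2^L N/\varepsilon)^{\mathcal{O}(L^3\log^3 N/\varepsilon)}.
$$

For fixed $\varepsilon$, this is quasi-polynomial whenever $L=(\log N)^{\mathcal{O}(1)}$. We derive it from a result on network flows. Consider a directed network $(V,E)$ with $m$ arcs, integer supplies $b_v$, integer capacities $u_e$, and cost functions $c_e$ as above. Let $\nu(x,v)$ be the outflow minus the inflow of $x$ at node $v$. The problem is

$$
\min\Bigl\{\,c(x)=\sum_{e\in E}c_e(x_e)\;:\;\nu(x,v)=b_v\ \ (v\in V),\ \ x_e\in\{0,\dots,u_e\}\ \ (e\in E)\Bigr\}. \tag{1}
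$$

**Theorem 2.** *Suppose that (1) is feasible, the costs are nonnegative and nondecreasing, and the underlying undirected graph has treewidth at most $w$. For every $\varepsilon\in(0,1]$, a feasible flow of cost at most $1+\varepsilon$ times the optimum can be found deterministically in time*
$$
(2^w N/\varepsilon)^{\mathcal{O}(w^3\log^3 m/\varepsilon)}.
$$

*Proof of Theorem 1 from Theorem 2.* Take a node $(\ell,i)$ with supply $-d_{\ell,i}$ for each level and period, and an outside node $o$ that supplies the total demand. The variable $y_{\ell,i}$ is the flow into $(\ell,i)$ from $(\ell-1,i)$, or from $o$ if $\ell=1$. The variable $I_{\ell,i}$ is the flow from $(\ell,i)$ to $(\ell,i+1)$, or to $o$ if $i=n$. Subtracting the lower bounds from the inventory variables changes the supplies and gives an instance of (1). The graph is an $L\times n$ grid with one more node, so its treewidth is at most $L+1$. $\square$

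The serial structure is not essential. If there are $L$ nodes per period, and every arc not incident with $o$ joins equal or consecutive periods, then the treewidth is at most $2L$. Hence the bound of Theorem 1 also holds for distribution systems with $L$ stocking points, with transshipments, backlogging and lost sales. It also holds for $L$ items that use a common production capacity at equal rates and without setup times.

Problem (1) contains the fixed-charge network flow problem. For a single source and sink, an FPTAS is known on series-parallel networks (Krumke et al., 1999) and on outerplanar networks (Carr et al., 2000). Lampis (2014) rounds dynamic programs on tree decompositions, which for capacitated problems leads to slightly violated capacities. Some restriction on the network is needed, since (1) contains set cover (see Feige, 1998).

## 2 The approximation scheme

### 2.1 Dynamic programming algorithm

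We begin with an exact recursion for (1). We may assume that $m\ge2$, that there are no loops or isolated nodes, that $c_e(0)=0$ for all $e$, and that $1/\varepsilon$ is an integer.

A *hierarchy* is a rooted binary tree of arc sets, called *clusters*. Its root is $E$, its leaves are the single arcs, and every non-leaf cluster is the disjoint union of its two children. The *boundary* $\partial X$ of a non-leaf cluster $X$ consists of the nodes incident with both an arc in $X$ and an arc outside $X$. The boundary of a leaf consists of both ends of its arc. The other nodes incident with $X$ are its *inner nodes*. Let $k$ be the largest size of a boundary, and let $h$ be the largest number of clusters containing a given arc.

**Lemma 1.** *A hierarchy with $k=\mathcal{O}(w)$ and $h=\mathcal{O}(\log m)$ can be found in time $2^{\mathcal{O}(w)}m^{\mathcal{O}(1)}$.*

*Proof.* A tree decomposition of width at most $2w+1$ can be found within this time (Korhonen, 2021). A decomposition of width $w'$ can be converted in polynomial time into a rooted binary one of width at most $3w'+2$ and logarithmic depth (Bodlaender and Hagerup, 1998). Assign each arc to a bag containing both of its ends. Working upwards, join the arcs assigned to a bag by a balanced binary tree. Then join the result with the clusters of the two child bags, ignoring empty sets. The boundary of each cluster formed in this step lies in the bag. An arc belongs to $\mathcal{O}(\log m)$ clusters formed at its own bag, and to at most two at each ancestor. $\square$

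For a vector $x$ defined on a cluster, $c(x)$ and $\nu(x,v)$ count only the arcs of that cluster, and $\nu(x,A)=\sum_{v\in A}\nu(x,v)$. A *partial flow* on $X$ is an integer vector on $X$ with $0\le x_e\le u_e$ and with $\nu(x,v)=b_v$ at every inner node of $X$. Its restriction $x|_P$ to a cluster $P\subseteq X$ is again a partial flow.

Let $X$ have children $Y$ and $Z$. A *plan* on $X$ is a vector $x$ whose restrictions to $Y$ and $Z$ are partial flows. The *ports* of $X$ are the pairs $(Y,v)$ with $v\in\partial Y$ and $(Z,v)$ with $v\in\partial Z$. The outflow of $x$ at the port $(Y,v)$ is $\nu(x|_Y,v)$, and likewise for $Z$. For a set $S$ of ports, $\nu(x,S)$ denotes the total outflow at these ports.

A *state* $\sigma$ of $X$ is a partition of its ports into *classes*, with an integer $\beta(R)$ for each class $R$. A plan *fits* $\sigma$ if $\nu(x,R)=\beta(R)$ for every class. Let $G(\sigma)$ be the least cost of such a plan, or $\infty$ if there is none.

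Suppose that a class $R$ is divided into nonempty sets $S$ and $T$. Let $\sigma[S,z]$ be the state in which $R$ is replaced by $S$ and $T$, with $\beta(S)=z$ and $\beta(T)=\beta(R)-z$. Then

$$
G(\sigma)=\min_{z\in\mathbb Z}G(\sigma[S,z]). \tag{2}
$$

After fewer than $2k$ divisions, every class is a single port. The two children are then independent, so

$$
G(\sigma)=G_Y(\beta)+G_Z(\beta), \tag{3}
$$

where $G_Y(\beta)$ is the least cost of a partial flow on $Y$ with the prescribed outflow at each node of $\partial Y$. For a leaf, this value is immediate. Otherwise it equals $G(\sigma_Y(\beta))$, where the state $\sigma_Y(\beta)$ groups the ports of $Y$ by node. The class of node $v$ gets the prescribed outflow if $v\in\partial Y$, and $b_v$ otherwise. Since $\partial E=\emptyset$, the same construction gives a state $\sigma_E$ for which $G(\sigma_E)$ is the optimal value of (1).

### 2.2 The issue in reducing the number of states

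The recursion has depth $\mathcal{O}(kh)$, but (2) ranges over exponentially many relevant values of $z$. One cannot simply round $z$, because a change of one unit may destroy feasibility. Nor is the cost monotone or unimodal in $z$, as the next example shows.

**Example 1.** Consider three levels without production capacities. Every positive $y_{\ell,i}$ costs 1, and there are no other costs. Given positive integers $a_1,\dots,a_t$, let $Q=1+\max_j a_j$. The first $3t$ periods have no demand and form $t$ blocks, with the inventory bounds of Table 1. Level 3 has lower bound zero and ample storage.

| period | $3j-2$ | $3j-1$ | $3j$ |
|---|---|---|---|
| inventory at level 1 | $a_j$ | $[0,a_j]$ | $0$ |
| inventory at level 2 | $Q$ | $0$ | $[0,a_j]$ |

Table 1: Permitted inventories in block $j$

At the start of block $j$, level 1 is empty and level 2 holds less than $Q$. Hence both need a setup in period $3j-2$. Level 3 needs a setup in period $3j-1$ to empty level 2. Finally, level 2 needs a setup in period $3j-1$ or $3j$ to empty level 1. So the block costs at least 4.

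If it costs exactly 4, the $a_j$ units leave level 1 together, in either of these two periods. Level 3 then receives $Q+a_j$ or $Q$ units during the block, and both choices are feasible. With a fifth setup, it can receive any amount in between.

Now take $a_j=2^j$. For $0\le z\le 2^{t+1}-2$, the least cost of reaching $I_{3,3t}=tQ+z$ is $4t$ if $z$ is even, and $4t+1$ if $z$ is odd. This function has $2^t$ isolated local minima.

The example also suggests a remedy, since one extra setup makes a whole interval of values available. In general, we will consider how far $z$ can be increased at a small cost. We show that $z$ can be located, to an accuracy proportional to that distance, from a few precomputed numbers.

### 2.3 A short list of values

We first round each positive cost value up to the nearest number of the form $\lfloor(1+\varepsilon/3)^j\rfloor$, a standard device (cf. Halman et al., 2009). This increases every cost by a factor of at most $1+\varepsilon/3$. From now on, $c$ and $G$ refer to the rounded costs. The *breakpoints* of an arc $e$ are $u_e$ and the integers $p$ with $0\le p<u_e$ and $c_e(p+1)>c_e(p)$. There are $\mathcal{O}(N/\varepsilon)$ of them, and they can be found by binary search. Put

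$$
\delta=\frac{\varepsilon}{12kh},\qquad q=2+\frac{4kh}{\delta},\qquad U=\max_e u_e .
$$

For each cluster $P$ and each $A\subseteq\partial P$, we store a set $M(P,A)$ of integers, called *marks*. For a leaf, it consists of 0 and the breakpoints of its arc. For a non-leaf cluster, we require the following property.

> **(M)** For every partial flow $x$ on $P$, there is a partial flow $r$ on $P$ such that $c(r)\le4c(x)$, $\ \nu(r,A)\ge\nu(x,A)$, and $\nu(r,A)\in M(P,A)$.

Section 2.4 shows how to compute sets of $\mathcal{O}(N)$ marks with this property. Here we use them to restrict the choice of $z$ in (2).

Fix a state $\sigma$ of a cluster $X$ with children $Y$ and $Z$, and a division of one class into $S$ and $T$. We define a network $\mathcal D$ with arc set $X$. Its nodes are $S$, $T$, the other classes of $\sigma$, and the inner nodes of $Y$ and $Z$. An end $v$ of an arc in $Y$ is replaced by the class containing $(Y,v)$ if $v\in\partial Y$, and is kept otherwise. Arcs in $Z$ are treated likewise. In this way, for every cluster $P\subsetneq X$, each node incident with $P$ has an *image* in $\mathcal D$.

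A plan $x$ that fits $\sigma$ is a flow in $\mathcal D$ with net outflow $\nu(x,S)$ at $S$. At each node $a\notin\{S,T\}$, its net outflow is a known number $\bar b_a$. This number is $\beta(a)$ for a class and $b_a$ for an inner node.

A *sketch* consists of

- a partition of $X$ into at most $q$ clusters, each different from $X$, called *pieces*;
- for each piece $P$, a set $A_P\subseteq\partial P$ and a mark $\mu_P\in M(P,A_P)$.

Let $W$ be the set of images of the nodes in the sets $A_P$. We require that $S\in W$ and $T\notin W$. The *value* of the sketch is

$$
\hat z=\sum_P\mu_P-\sum_{a\in W\setminus\{S\}}\bar b_a . \tag{4}
$$

The list $\mathcal L(\sigma,S)$ consists of all numbers $\hat z-j2^i$, where $\hat z$ is the value of a sketch and $i,j$ are integers with $1\le2^i\le U+1$ and $0\le j<2m$. The following theorem is the main step.

**Theorem 3.** *Suppose that (M) holds for all non-leaf clusters $P\subsetneq X$ and all $A\subseteq\partial P$. For every plan $x$ that fits $\sigma$, there is a plan $x'$ that fits $\sigma$ and satisfies*
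$$
c(x')\le(1+\delta)c(x),\qquad \nu(x',S)\ge\nu(x,S),\qquad \nu(x',S)\in\mathcal L(\sigma,S).
$$

*Proof.* Write $z=\nu(x,S)$.

*Step 1: an interval of cheap values.* For a positive integer $\eta$, let $\mathcal D_\eta$ be the following residual network of $x$ in $\mathcal D$, as in the capacity scaling of Edmonds and Karp (1972). An arc $e$ can be traversed forwards if $x_e+\eta\le u_e$, with length $c_e(x_e+\eta)-c_e(x_e)$. It can be traversed backwards if $x_e\ge\eta$, with length zero. All lengths are nonnegative.

Let $\eta$ be the least positive integer for which the distance from $S$ to $T$ in $\mathcal D_\eta$ exceeds $\delta c(x)$. Since $\mathcal D_{U+1}$ has no arcs, $\eta\le U+1$. We claim that

$$
G(\sigma[S,z+\alpha])\le(1+\delta)c(x)\qquad\text{for }\alpha=0,\dots,\eta-1. \tag{5}
$$

This is clear if $\eta=1$. Otherwise $\mathcal D_{\eta-1}$ contains a simple path from $S$ to $T$ of length at most $\delta c(x)$. Send $\alpha$ units along it. All flows stay within their bounds, and net outflows change only at $S$ and $T$. Because costs are nondecreasing, the cost of each arc on the path rises by at most its length. This proves (5).

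*Step 2: a cut with few critical clusters.* Let $\pi(a)\in[0,\infty]$ be the distance from $S$ to $a$ in $\mathcal D_\eta$. For a node $v$ incident with a cluster $P\subsetneq X$, let $\pi_P(v)$ be the distance to its image. Call $P$ *critical* for a number $\theta$ if

$$
\pi_P(v)\le\theta<\pi_P(v)+4c(x|_P)\qquad\text{for some }v\in\partial P.
$$

The set of $\theta$ for which $P$ is critical has measure at most $4k\,c(x|_P)$. Each arc is in at most $h$ clusters, so these measures sum to at most $4kh\,c(x)$. If $c(x)>0$, averaging gives a $\theta\in[0,\delta c(x)]$ for which at most $4kh/\delta$ clusters are critical. If $c(x)=0$, no cluster is critical and we take $\theta=0$. In both cases, $\pi(S)\le\theta<\pi(T)$.

Start from the partition $\{Y,Z\}$, and repeatedly replace a critical non-leaf cluster by its two children. This ends with at most $q$ pieces, each of which is a leaf or is not critical. For each piece, put

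$$
A_P=\{v\in\partial P:\pi_P(v)\le\theta\}.
$$

*Step 3: every piece is close to a mark.* We show that each piece has a mark $\mu_P\in M(P,A_P)$ with

$$
0\le\mu_P-\nu(x|_P,A_P)\le|P|(\eta-1). \tag{6}
$$

First let $P=\{e\}$. There are three cases.

- If $A_P$ contains both ends of $e$ or neither, then $\nu(x|_P,A_P)=0$. Take $\mu_P=0$.
- If it contains only the head, then $\mathcal D_\eta$ cannot contain the backward arc, which has length zero. Hence $x_e\le\eta-1$. Since $\nu(x|_P,A_P)=-x_e$, we can take $\mu_P=0$.
- If it contains only the tail, the forward arc is absent or has positive length. Either way, $e$ has a breakpoint in $[x_e,x_e+\eta-1]$. Since $\nu(x|_P,A_P)=x_e$, we can take this breakpoint as $\mu_P$.

Now let $P$ be a non-leaf piece. Apply (M) to $x|_P$ and $A_P$ to obtain $r$, and put $\mu_P=\nu(r,A_P)$. This gives the first inequality in (6).

Let $A'$ be the set of nodes that can be reached from $A_P$ within $P$, where $e$ may be used forwards if $r_e-x_e\ge\eta$ and backwards if $x_e-r_e\ge\eta$. All these moves are available in $\mathcal D_\eta$, and a forward move on $e$ has length at most $c_e(r_e)$. So a simple path of such moves has length at most $c(r)\le4c(x|_P)$. If it leads from $v\in A_P$ to $v'$, then

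$$
\pi_P(v')\le\pi_P(v)+4c(x|_P)\le\theta,
$$

where the last inequality holds because $P$ is not critical. Therefore $A'\cap\partial P=A_P$. Since $r$ and $x|_P$ have the same net outflow at every inner node,

$$
\mu_P-\nu(x|_P,A_P)=\nu(r,A')-\nu(x|_P,A')
=\sum_{\substack{e\in P\\ e\text{ leaves }A'}}(r_e-x_e)+\sum_{\substack{e\in P\\ e\text{ enters }A'}}(x_e-r_e).
$$

By the definition of $A'$, each term is at most $\eta-1$. This proves (6).

*Step 4: adding up the pieces.* Let $W$ be the set of images of the sets $A_P$. If a node incident with a piece has a class as its image, then it is on the boundary of the child containing that piece, and hence on the boundary of the piece. As $S$ is nonempty and $\pi(S)\le\theta<\pi(T)$, we get $S\in W$ and $T\notin W$. So we have constructed a sketch.

Next, suppose that a node $v$ incident with a piece $P$ has its image in $W$. We claim that $v\in A_P$. Since $\pi_P(v)\le\theta$, it suffices to show that $v\in\partial P$. We have just seen this when the image is a class. Otherwise the image is $v$ itself, and $v\in A_{P'}$ for some piece $P'$. Then either $P'=P$, or $v$ is incident with an arc outside $P$. In both cases $v\in\partial P$.

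By this claim, summing the net outflows of $x$ over the nodes of $W$ gives

$$
\sum_P\nu(x|_P,A_P)=z+\sum_{a\in W\setminus\{S\}}\bar b_a .
$$

Together with (4) and (6), this yields $0\le\hat z-z\le m(\eta-1)$.

Choose $i$ with $2^i\le\eta<2^{i+1}$, and let $j=\lfloor(\hat z-z)/2^i\rfloor$. Then $0\le j<2m$, so $z'=\hat z-j2^i$ belongs to $\mathcal L(\sigma,S)$. Moreover, $z\le z'\le z+\eta-1$. The theorem now follows from (5). $\square$

The flows $r$ are used only to locate $z$, and are never added to the solution. For this reason, the factor 4 in (M) affects the length of the list but not the approximation ratio.

### 2.4 The implementation

The procedure Solve in Algorithm 1 evaluates (2) and (3) with $z$ restricted to the list. It returns either a plan that fits its argument or a failure, to which we assign infinite cost.

**Algorithm 1** The approximation scheme

```
 1: Round the costs, build the hierarchy, and store the marks of the leaves
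 2: for each non-leaf cluster P, children before parents, do
 3:     Compute M(P, A) for all A ⊆ ∂P as in Lemma 3
 4: return Solve(σ_E)

 5: procedure Solve(σ)
 6:     if some class of σ has at least two ports then
 7:         Let S consist of one of these ports
 8:         return the cheapest result of Solve(σ[S, z]) over z ∈ ℒ(σ, S)
 9:     for each of the two children Y do
10:         if Y is a leaf then determine its flow from β, or fail
11:         else call Solve(σ_Y(β))
12:     return the union of the two results
```

**Lemma 2.** *Suppose that (M) holds for all non-leaf clusters strictly contained in $X$. For every state $\sigma$ of $X$, the result of* Solve$(\sigma)$ *costs at most $(1+\delta)^{2k(h-1)}G(\sigma)$.*

*Proof.* By Theorem 3, restricting (2) to the list loses a factor of at most $1+\delta$. Equation (3) is exact, and the factor lost in a sum is at most the larger of the factors lost in its two terms. A chain of nested calls visits at most $h-1$ non-leaf clusters and makes fewer than $2k$ divisions at each. The bound follows by induction over the calls. $\square$

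By the choice of $\delta$,

$$
(1+\delta)^{2kh}\le e^{\varepsilon/6}\le1+\varepsilon/3<2. \tag{7}
$$

It remains to compute the marks. The lists of Theorem 3 would themselves satisfy (M), but their sizes would then be raised to the power $q$ at every step up the hierarchy. We avoid this by keeping only the largest value for each budget. Indexing a table by budget is the idea behind the single-level scheme of van Hoesel and Wagelmans (2001).

**Lemma 3.** *Let $P$ be a non-leaf cluster, and suppose that (M) holds for all non-leaf clusters strictly contained in $P$. For each $A\subseteq\partial P$, a set $M(P,A)$ of $\mathcal{O}(N)$ marks satisfying (M) can be computed by generating at most one list and calling* Solve *once for each of its elements.*

*Proof.* Let $b^\circ$ be the total supply of the inner nodes of $P$. Every partial flow $x$ on $P$ has $\nu(x,\emptyset)=0$ and $\nu(x,\partial P)=-b^\circ$. For these two choices of $A$, a single mark suffices, with $r=x$ in (M).

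For any other $A$, define a state $\sigma$ of $P$ as follows. All ports whose node lies in $\partial P$ form one class, with value $-b^\circ$. The remaining ports are grouped by node, and the class of $v$ has value $b_v$. The plans that fit $\sigma$ are exactly the partial flows on $P$. Let $S$ be the set of ports whose node lies in $A$. It is a nonempty proper subset of the first class, and $\nu(x,S)=\nu(x,A)$.

Call Solve$(\sigma[S,z])$ for all $z\in\mathcal L(\sigma,S)$. Let $\Gamma=\{0,1,2,4,\dots,2^J\}$, where $J$ is the least nonnegative integer with $2^J\ge\sum_e c_e(u_e)$. For each $\gamma\in\Gamma$, put into $M(P,A)$ the largest $z$ for which the result costs at most $2\gamma$, if there is one. This gives $\mathcal{O}(N)$ marks.

To verify (M), take a partial flow $x$ on $P$, and let $\gamma$ be the least element of $\Gamma$ with $\gamma\ge c(x)$. Costs are integers, so $\gamma\le2c(x)$. By Theorem 3, the list contains some $z\ge\nu(x,A)$ with $G(\sigma[S,z])\le(1+\delta)c(x)$. By Lemma 2 and (7), the result for this $z$ costs at most $2c(x)\le2\gamma$. Hence the mark kept for $\gamma$ is at least $\nu(x,A)$. It is attained by a partial flow of cost at most $2\gamma\le4c(x)$. $\square$

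*Proof of Theorem 2.* By Lemma 3 and induction from the leaves upwards, the marks computed in line 3 satisfy (M). By Lemma 2 and (7), line 4 returns a feasible flow within a factor $1+\varepsilon/3$ of optimal for the rounded costs. For the original costs, the factor is at most $(1+\varepsilon/3)^2\le1+\varepsilon$.

There are fewer than $2m$ clusters. Each has at most $2^k$ boundary subsets, and each subset has $\mathcal{O}(N/\varepsilon)$ marks. A sketch selects at most $q$ triples $(P,A_P,\mu_P)$. So both the length of a list and the time to generate it are at most
$$
\Lambda=(2^kN/\varepsilon)^{\mathcal{O}(q)}.
$$
Values with $|z|>\sum_e u_e$ are infeasible and can be discarded, so all numbers have polynomial length. A call of Solve has recursion depth $\mathcal{O}(kh)$ and therefore takes time $\Lambda^{\mathcal{O}(kh)}$. Lines 2–4 make at most $m2^k\Lambda+1$ such calls. Since $q=\mathcal{O}(k^2h^2/\varepsilon)$, the total time is
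$$
(2^kN/\varepsilon)^{\mathcal{O}(k^3h^3/\varepsilon)}.
$$
Lemma 1 gives the stated bound. $\square$

## 3 No fully polynomial scheme for three levels

The running time in Theorem 1 is exponential in $1/\varepsilon$. In contrast to the single-level case, this cannot be avoided under standard assumptions. We use the exponential time hypothesis (ETH). It implies that 3-SAT has no $2^{o(s)}$ time algorithm, where $s$ is the number of variables plus clauses (Impagliazzo et al., 2001).

**Theorem 4.** *The three-level ELSB with lower and upper inventory bounds has no FPTAS unless P = NP. Under ETH, it has no approximation scheme with running time $2^{\varepsilon^{-\alpha}(\log N)^{\mathcal{O}(1)}}$ for any constant $\alpha<1$. Both statements hold even if production is uncapacitated, all setup costs are 1, there are no other costs, and only one demand is positive.*

*Proof.* Take an instance of Subset Sum with positive integers $a_1,\dots,a_t$ and a target $B$, where $0\le B\le\sum_j a_j$. Construct the $t$ blocks of Example 1, followed by one more block with $a_{t+1}=0$. The only demand is $d=(t+1)Q+B$, at level 3 in the last period. The inventory of level 3 must lie in $[0,d]$, and must be zero at the end. The instance is feasible, because block $j$ can deliver any amount between $Q$ and $Q+a_j$ to level 3.

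By the argument in Example 1, each of the first $t$ blocks needs four setups, and the last block needs three. A plan with exactly $4t+3$ setups delivers $Q$ or $Q+a_j$ units in block $j$, and these choices can be made independently. The deliveries must sum to $d$. Hence the optimal cost is $4t+3$ if some subset of the $a_j$ sums to $B$, and at least $4t+4$ otherwise.

An approximation scheme with $\varepsilon=1/(4t+4)$ distinguishes these cases, which proves the first statement. The standard polynomial reduction from 3-SAT to Subset Sum has $t=\mathcal{O}(s)$. So a scheme with the stated running time would solve 3-SAT in time $2^{o(s)}$. $\square$

Thus, for fixed $L\ge3$ and under ETH, the nearly linear dependence of the exponent on $1/\varepsilon$ in Theorem 1 cannot be replaced by a smaller power. (Further levels can be added above level 1 with zero storage and zero cost.) Theorem 4 does not exclude a scheme that runs in polynomial time for fixed $L$ and $\varepsilon$, and we have not found one. We also do not know whether a quasi-polynomial scheme exists for serial systems with an unrestricted number of levels.
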